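# HOW MANY DUPLICATES DOES NASH AVERAGING IGNORE? SHARP BOUNDS ON REDUNDANCY INVARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nash averaging rates agents against the maximum-entropy equilibrium of an antisymmetric matrix of pairwise results. A recent criterion tells whether one exact copy of one agent moves that equilibrium. We strengthen it to a sharp bound on the size of the move, for any number of copies of any agents. If each agent is entered at most twice, no rating changes by more than a third of the largest margin, and this constant is attained. With $n$ agents, $O(n/\varepsilon)$ entrants bring a rating within $\varepsilon$ times the largest margin of its best or worst equilibrium value, and this order is optimal. A rating therefore ignores all copies exactly when all equilibria agree on it. We then determine how many copies can leave the equilibrium in place in a game with results in $\{-1,0,1\}$ and more than one equilibrium. The worst case is $n^{(1/4+o(1))n}$ when all agents may be copied, $n^{(1/4+o(1))n^2}$ when one freely chosen agent is copied, and $\exp(n^{(1/4+o(1))n})$ for a prescribed agent whose copies eventually move it. One family of games attains all three.

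## 1 INTRODUCTION

Suppose the organizer of a leaderboard audits it by entering each agent a second time. If nothing changes, she would like to know whether a hundred copies are harmless too. If something changes, she would like to know how large the damage can be.

Nash averaging (Balduzzi et al., 2018) was designed to make such an audit unnecessary. Anonymous (2026) showed that it does not. A copy of agent $k$ adds a tilt $p_k\log 2$ to the entropy that selects the equilibrium. The main theorem of that paper, its Theorem 2, says that the selected equilibrium survives the copy if and only if the tilted entropy has no direction of ascent within the equilibrium set.

Three agents show what this criterion leaves open. Let agents 1 and 2 draw, and let agent 3 beat agent 1 by a margin $\beta\ge1$ and lose to agent 2 by a margin 1. The equilibria are $(t,1-t,0)$ with $0\le t\le 1/(\beta+1)$. When agent 2 is entered $m$ times, maximum entropy selects $t=1/(\max\{\beta,m\}+1)$. For $\beta=10$, ten entries of agent 2 change nothing, and the eleventh lowers the rating of agent 3. For $\beta=1$, one copy lowers that rating from $0$ to $-1/3$. Can one copy do more than this? And how long can a game resist copies when all its margins are 0 or 1?

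We make three contributions.

(1) We give a quantitative form of the criterion for every pattern of copies. If the pattern violates the criterion by $\gamma$, the equilibrium moves by at most $\tanh(\gamma/4)$ in total variation, and this is sharp. The earlier criterion is the statement about $\gamma=0$ for one copy. If no agent is entered more than twice, the change of a third of the largest margin in the example is the worst possible (Theorem 1).

(2) We give a criterion for the ratings. A rating ignores every pattern of copies exactly when it is constant on the equilibrium set. The number of entrants needed to approach its extreme values to relative accuracy $\varepsilon$ is $\Theta(n/\varepsilon)$ in the worst case (Theorem 2).

(3) For win-draw-loss games with more than one equilibrium, we find how many copies can be ignored, with the exact constant in the exponent (Theorem 3). There are three different scales, according to who may be copied, and the largest is doubly exponential.

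Section 3 treats all antisymmetric matrices, Section 4 treats win-draw-loss games, and Section 5 discusses earlier work. Proofs are in Appendix A.

## 2 PRELIMINARIES

**Games and equilibria.** A game is a real $n\times n$ matrix with $A^\top=-A$. It is a *win-draw-loss game* if its entries lie in $\{-1,0,1\}$. Its equilibria form the nonempty polytope
$$\mathcal P(A)=\{p\in\Delta_n: Ap\preceq0\}.$$
An agent is *essential* if some equilibrium plays it, and $\mathcal E$ is the set of essential agents. Any equilibria $p,q$ satisfy $0\ge q^\top Ap=-p^\top Aq\ge0$, so $(Ap)_i=0$ for all $i\in\mathcal E$. Hence an agent that loses strictly to some equilibrium is inessential.

**Nash averaging.** Let $H$ be Shannon entropy with natural logarithms, and let $p^\star=p^\star(A)$ maximize it over $\mathcal P(A)$. The ratings are $r=Ap^\star$. We write $\rho_i$ for the length of the range of $(Ap)_i$ over $\mathcal P(A)$. The *spread* of a vector $a$ is $\max_{\mathcal E}a_j-\min_{\mathcal E}a_j$, and $s_i$ is the spread of row $i$ of $A$.

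**Multiplicities.** For a positive vector $m$, define
$$p^m=\arg\max_{p\in\mathcal P(A)}\Big[H(p)+\sum_kp_k\log m_k\Big],\qquad r^m=Ap^m. \tag{1}$$
Suppose each agent $k$ is entered $m_k$ times and its copies draw one another. Then $p^m$ is the new maximum-entropy equilibrium with the copies merged, and $r^m$ gives the new ratings (Anonymous, 2026, Theorem 1). We say that $m$ is *ignored* if $p^m=p^\star$.

Since $-x\log x$ has infinite slope at zero, $p^m$ is positive on $\mathcal E$. Sums involving logarithms of equilibria run over $\mathcal E$. By concavity, an equilibrium $p$ that is positive on $\mathcal E$ equals $p^m$ if and only if
$$\sum_i(q_i-p_i)\log\frac{m_i}{p_i}\le0\qquad\text{for all }q\in\mathcal P(A). \tag{2}$$
A *feasible step* is a nonnegative multiple of $q-p^\star$ with $q\in\mathcal P(A)$. Feasible steps form a polyhedral cone. Along such a step $v$, entropy has derivative $D_vH(p^\star)=-\sum_iv_i\log p_i^\star\le0$.

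## 3 WHAT ANY NUMBER OF COPIES DOES TO THE EQUILIBRIUM

### 3.1 Clone sets act as real multiplicities

Real values of $m_k$ also have a meaning. Replace agent $k$ by a *clone set*: a group whose members have the results of $k$ against outsiders and play an arbitrary game $B_k$ among themselves.

**Lemma 1** (Tilt formula for clone sets). *After each clone set is merged, the maximum-entropy equilibrium of the enlarged game is $p^m$ with $m_k=\exp H(p^\star(B_k))$. Every member of set $k$ that is essential in $B_k$ is rated $r^m_k$.*

Thus $m_k$ lies between 1 and the size of the set. Exact copies are the case $B_k=0$.

### 3.2 The violation of the criterion bounds the move

Define the *excess* of $m$ by
$$\gamma(m)=\max\Big\{D_vH(p^\star)+\sum_kv_k\log m_k:\ v\text{ feasible},\ \|v\|_1\le2\Big\}. \tag{3}$$
It is the largest initial gain in tilted entropy per unit of probability moved, and it is nonnegative because $v=0$ is allowed. Given $p^\star$, it is the value of one linear program.

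**Theorem 1** (Quantitative criterion). *Let $A$ be antisymmetric, let $m$ be positive, and put $M=\max_km_k/\min_km_k$.*

*(a) The vector $m$ is ignored if and only if $\gamma(m)=0$. In every case*
$$\tfrac12\|p^m-p^\star\|_1\le\tanh\frac{\gamma(m)}4\le\frac{\sqrt M-1}{\sqrt M+1},\qquad |r^m_i-r_i|\le s_i\tanh\frac{\gamma(m)}4 .$$

*(b) For every $M>1$, some game has equality in all three inequalities, for an agent with $s_i=1$. In that game one agent has multiplicity $M$ and the others have multiplicity 1.*

*(c) If all entries of $A$ lie in $[-b,b]$ and $M\le2$, then $|r_i^m-r_i|\le b/3$ for every $i$. One copy in a three-agent game attains this bound.*

None of these bounds depends on the number of agents or on how many of them are copied. Duplicating any set of agents once moves at most $3-2\sqrt2\approx0.172$ of the probability. Part (a) alone would bound the resulting change of a rating by about $0.343\,b$. Part (c) reaches the exact constant by using that ratings are never positive.

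Real tables come close. In the football seasons studied by Anonymous (2026), where $b=1$, one copy moved a rating by $0.275$.

**Corollary 1** (Each agent has a threshold). *Let*
$$\log\mu_k=\inf\{-D_vH(p^\star):\ v\text{ feasible},\ v_k=1\},$$
*with $\inf\emptyset=\infty$. A multiplicity $m_k\ge1$ on agent $k$, with all others equal to 1, is ignored if and only if $m_k\le\mu_k$. The threshold is finite exactly when some equilibrium gives agent $k$ more than $p_k^\star$.*

The earlier criterion reads $\mu_k\ge2$. In the three-agent example, $\mu_2=\beta$ and $\mu_1=\mu_3=\infty$.

### 3.3 When a rating ignores every duplicate

The equilibrium can move while a rating stays fixed, so the ratings need a criterion of their own. It follows from a bound on what enough copies can achieve.

**Theorem 2** (Ratings under all copies). *Let $A$ be antisymmetric.*

*(a) Let $a\in\mathbb R^n$ have spread $s$, and let $0<\varepsilon<1$. There are positive integers $m_k$ with $\sum_km_k\le4n/\varepsilon$ and*
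$$a^\top p^m\ge\max_{q\in\mathcal P(A)}a^\top q-\varepsilon s.$$
*For each $n\ge3$ there is a win-draw-loss game with a row $a$ for which this requires $\sum_km_k\ge(n-2)/\varepsilon$.*

*(b) The rating of agent $i$ is the same under all integer multiplicities if and only if $\rho_i=0$. Some integer multiplicities rate $i$ strictly above $j$ if and only if some equilibrium does.*

Both conditions in (b) are decided by linear programming, without computing $p^\star$. Anonymous (2026, Appendix D.4) shows that $\rho_i=0$ also characterizes continuity of the rating at $A$. A Nash average therefore ignores all copies exactly where it is continuous in the data.

## 4 HOW MANY COPIES A WIN-DRAW-LOSS GAME CAN IGNORE

The three-agent example needs a large margin to resist many copies. We now allow only wins, draws and losses. For a game with more than one equilibrium, we measure resistance in three ways.

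- $\mu_{\rm all}$ is the largest integer $M$ such that every $m\in\{1,\dots,M\}^n$ is ignored.
- $\mu_{\min}$ is the smallest threshold $\mu_k$. It applies when one freely chosen agent is copied.
- $\mu_{\max}$ is the largest finite threshold. It applies when the copied agent is prescribed.

A finite threshold exists by Corollary 1.

**Theorem 3** (Three scales of invariance). *Put $D=n^{n/4}$.*

*(a) Every win-draw-loss game with $n$ agents and more than one equilibrium satisfies*
$$\mu_{\rm all}\le(n+1)D,\qquad \mu_{\min}\le(n^2D)^n,\qquad \mu_{\max}\le(n^2D)^{n^2D}.$$
*Moreover, if $\rho_i>0$, some integer multiplicities of at most $(n+1)D$ change the rating of agent $i$.*

*(b) For every sufficiently large $n$, one such game satisfies all of*
$$\mu_{\rm all}=n^{(1/4+o(1))n},\qquad \mu_{\min}=n^{(1/4+o(1))n^2},\qquad \mu_{\max}=\exp\big(n^{(1/4+o(1))n}\big).$$
*In this game a rating changes whenever the equilibrium moves.*

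The expressions in (b) are therefore also the maxima over all such games. For integer entries in $[-b,b]$, the proof of (a) works with $D=(b^2n)^{n/4}$, so the three scales are the same for every fixed $b\ge1$.

The upper bounds rest on the arithmetic of the equilibrium set.

**Lemma 2** (Vertices and edges). *In a win-draw-loss game, every vertex of $\mathcal P(A)$ is $z/\|z\|_1$ for an integer vector with $0\le z_i\le D$. Every edge is parallel to a nonzero integer vector $d$ with $\|d\|_1\le n^2D$.*

Cramer's rule would give about $n^{n/2}$, and antisymmetry halves the exponent. The point $p^\star$ need not be rational, so the lemma does not apply to it. We transfer the criterion from $p^\star$ to a vertex that carries a large share of it, and test it along the edges there.

The lower bounds need an equilibrium with two opposing features. One agent must have a tiny probability, and no agent may have much more than an equal share.

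**Lemma 3** (A nearly uniform equilibrium with one tiny probability). *For every sufficiently large odd $\ell$ there is a win-draw-loss game $U$ with $\ell$ agents whose kernel is spanned by a positive distribution $u$ with*
$$\max_iu_i\le\frac{1+o(1)}{\ell},\qquad \min_iu_i\le\ell^{-(1/4-o(1))\ell}.$$

We add a neutral agent that draws everyone in $U$, and a further agent whose results cap the neutral agent's probability by that of the rarest agent. Entropy presses against the cap with a slope $\Gamma$ of about $\frac14n\log n$. Copies of agent $i$ push back by only $u_i\log m_i$. The three scales are then $e^\Gamma$, $e^{\Gamma/\max u_i}$ and $e^{\Gamma/\min u_i}$.

These games have very short equilibrium sets. Theorem 2(a) shows that any game with so large a value of $\mu_{\rm all}$ must have one.

## 5 RELATED WORK

**Nash averaging and copies.** The closest work is Anonymous (2026). The tilt formula for exact copies is due to that paper, including the version with several multiplicities, as are the one-copy criterion and its linear-programming check. Its Appendix C bounds Euclidean displacement by the square root of twice a linear-programming gap. It does not give sharp displacement bounds or bound the number of ignored copies. Liu et al. (2025) observe that Shannon entropy is sensitive to clones and propose a different entropy. Marris et al. (2025) construct ratings that avoid entropy. Hirota (2026) studies noisy clones, which can disturb even a unique equilibrium and lie outside our results.

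**Clones in social choice.** Clone sets go back to Tideman (1987). The description of the equilibrium set used for Lemma 1 is the composition consistency of maximal lotteries (Brandl et al., 2016). Cloning to make a rational lottery uniform, which we use for $\mu_{\rm all}$, is also a device of that literature.

**Information projections.** The point $p^m$ is an information projection in the sense of Csiszár (1975), and (2) is its standard optimality condition. When every distribution is an equilibrium, $p^m$ is proportional to $m$. The bound $(\sqrt M-1)/(\sqrt M+1)$ is then the inequality of Cohen & Fausti (2023) between total variation and Hilbert distance. Theorem 1 shows that it persists under the equilibrium constraints, with the excess in place of $\log M$. Its proof uses the known minimum of the symmetrized relative entropy at a given total variation (Gilardoni, 2006).

**Small probabilities in games.** Hansen et al. (2013) use the ill-conditioned matrices of Alon & Vũ (1997), with row and column sign changes, to show that general win-draw-loss matrix games can require probabilities $n^{-(1/2+o(1))n}$. Lemma 3 starts from the same matrices and must also achieve antisymmetry and near uniformity. Its last step is a classical symmetrization of the kind in Gale et al. (1950). For a unique, completely mixed equilibrium, the halved exponent of Lemma 2 follows from the Pfaffian description of Kaplansky (1995). We need it for all vertices and edges.

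## 6 CONCLUSION

The amount by which copies violate the first-order criterion gives a sharp bound on how far they move the equilibrium. Entering agents at most twice changes a rating by at most a third of the largest margin. An audit that sees no change after a few copies proves little: a win-draw-loss game can ignore doubly exponentially many copies of an agent and then change a rating. The range $\rho_i$, which two linear programs compute, is zero exactly when no pattern of exact copies changes the rating of agent $i$.

## A PROOFS

Appendices A.1 to A.3 prove the results of Section 3. Appendix A.4 proves the upper bounds of Theorem 3, and Appendices A.5 and A.6 prove the lower bounds.

We use the following observation twice. If $U$ is antisymmetric and its kernel is spanned by a positive vector $u$, then
$$Ux\preceq0\quad\Longrightarrow\quad x\in\mathbb Ru. \tag{4}$$
Indeed, $u^\top Ux=0$ is a sum of nonpositive terms, so $Ux=0$.

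### A.1 Clone sets

*Proof of Lemma 1.* Describe a distribution on the enlarged game by its totals $p_k$ and its conditional distributions $\alpha^k$, with $\alpha^k$ arbitrary if $p_k=0$. Member $j$ of set $k$ scores
$$(Ap)_k+p_k(B_k\alpha^k)_j$$
against it. If all scores are nonpositive, averaging with $\alpha^k$ gives $Ap\preceq0$. Whenever $p_k>0$ we then have $(Ap)_k=0$, and so $\alpha^k\in\mathcal P(B_k)$. Conversely, these conditions make all scores nonpositive.

The entropy is $H(p)+\sum_kp_kH(\alpha^k)$. Maximizing first over each $\alpha^k$ gives (1). The second term of the score vanishes when $j$ is essential in $B_k$. □

### A.2 The quantitative criterion

*Proof of Theorem 1(a).* The objective in (3) is $\sum_iv_i\log(m_i/p_i^\star)$, so the first claim is (2). A feasible step has $D_vH(p^\star)\le0$ and $\sum_iv_i=0$, which gives $\gamma(m)\le\log M$.

Write $p=p^\star$, $p'=p^m$, $v=p'-p$ and $T=\|v\|_1/2$. Condition (2) at $p'$ gives $\sum_iv_i\log(p_i'/m_i)\le0$. Therefore
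$$J:=\sum_i(p_i'-p_i)\log\frac{p_i'}{p_i}\le\sum_iv_i\log\frac{m_i}{p_i}\le\gamma(m)\,T. \tag{5}$$

Suppose $T>0$. Let $x$ and $x+T$ be the probabilities that $p$ and $p'$ give to $\{i:v_i>0\}$. Both lie in $(0,1)$. The quantity $J$ is the sum of the two relative entropies between $p$ and $p'$. Applying the log-sum inequality to each gives
$$J\ge T\Big(\log\frac{x+T}{1-x-T}-\log\frac{x}{1-x}\Big)=T\int_x^{x+T}\frac{dt}{t(1-t)}\ge4T\operatorname{artanh}T.$$
The last step holds because the integrand is convex and symmetric about $1/2$, so the centered interval has the smallest integral.

With (5), this gives $T\le\tanh(\gamma(m)/4)$. Finally, $\tanh(\frac14\log M)=(\sqrt M-1)/(\sqrt M+1)$, and $|(Av)_i|\le s_iT$ because $v$ sums to zero and vanishes outside $\mathcal E$. □

*Proof of Theorem 1(b).* Choose an odd $\ell>\sqrt M$. By continuity there is a positive $u\in\Delta_\ell$ with $H(u)=\frac12\log M$. The space $u^\perp$ has even dimension, so some antisymmetric $U$ has kernel $\mathbb Ru$.

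Add an agent $k$ that draws everyone, and an agent $i$ that scores $-1$ against each agent of $U$. Agent $i$ loses strictly to the equilibrium $u$ and is inessential. By (4), the equilibria are $((1-t)u,t,0)$ for $t\in[0,1]$. Agent $i$ is rated $t-1$, and $s_i=1$.

If only agent $k$ has a multiplicity other than 1, then (1) is maximized at $t=m_k/(m_k+\sqrt M)$. As $m_k$ goes from 1 to $M$, this value rises by $(\sqrt M-1)/(\sqrt M+1)$, which forces equality throughout (a). □

*Proof of Theorem 1(c).* Scale so that $b=1$. Put $h=\frac12\log2$ and
$$\psi(x)=(x-1)\log x-h|x-1|.$$
Since $\gamma(m)\le\log2$, inequality (5) gives
$$\sum_jp_j\,\psi(p_j'/p_j)=J-T\log2\le0. \tag{6}$$
Let $c=\log\frac43-h$. Then $-\frac14<c<0$, and also $h^2/4<\frac1{12}$. We claim that $\psi$ lies above both lines
$$\lambda_-(x)=c(x-1)+\frac x4-\frac13,\qquad \lambda_+(x)=c(x-1)-\frac x2+\frac13.$$

The function $\psi$ is convex on $[1,\infty)$, where $\lambda_-$ is its tangent at $4/3$. It is also convex on $(0,1]$, where $\lambda_+$ is its tangent at $2/3$. Two cases remain.

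For $x\le1$, put $t=1-x\le-\log x$. Since $\lambda_-$ is increasing,
$$\psi(x)\ge t(t-h)\ge-h^2/4>-\tfrac1{12}=\lambda_-(1)\ge\lambda_-(x).$$
For $x\ge1$, put $t=1-1/x\le\log x$. Then
$$\psi(x)\ge xt(t-h)\ge-xh^2/4>-x/6\ge\lambda_+(x).$$
This proves the claim.

For $a\in[-1,1]$, average $\lambda_+$ and $\lambda_-$ with weights $(1+a)/2$ and $(1-a)/2$ to get
$$\psi(x)\ge c(x-1)-\frac x8+a\Big(\frac13-\frac{3x}8\Big).$$
Insert this in (6) with $x=p_j'/p_j$ and $a=A_{ij}$. The result is $8r_i-9r_i^m\le3$. Since $r_i\le0$, we obtain $9(r_i-r_i^m)\le3+r_i\le3$.

The expression $J-T\log2$ is symmetric in $p$ and $p'$, and $r^m_i\le0$, so the same argument gives $9(r^m_i-r_i)\le3$. The example of Section 1 with $\beta=1$ attains the bound. □

*Proof of Corollary 1.* The multiplicity is ignored exactly when $v_k\log m_k\le-D_vH(p^\star)$ for all feasible $v$. Steps with $v_k\le0$ satisfy this automatically, and the others can be scaled to $v_k=1$. A step with $v_k>0$ exists exactly when some equilibrium $q$ has $q_k>p_k^\star$. □

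### A.3 Ratings under all copies

*Proof of Theorem 2.* (a) If $s=0$, take $m=\mathbf1$. Otherwise shift and scale $a$ so that its entries on $\mathcal E$ lie in $[0,1]$ and $s=1$. Let $q$ maximize $a^\top q$ over $\mathcal P(A)$, and set
$$N=n/\varepsilon,\qquad m_i=1+\lfloor Nq_ie^{a_i}\rfloor,\qquad \nu_i=m_ie^{-a_i}/N.$$
Then $\sum_im_i\le n+eN\le4n/\varepsilon$. On $\mathcal E$ we have $q_i\le\nu_i\le q_i+1/N$.

Up to the constant $\log N$, the objective in (1) is
$$a^\top p+\sum_{i\in\mathcal E}p_i\log\frac{\nu_i}{p_i}.$$
The sum is nonnegative at $p=q$. By Jensen's inequality, it is at most $\log\sum_{\mathcal E}\nu_i\le\log(1+\varepsilon)\le\varepsilon$ at $p=p^m$. Optimality of $p^m$ now gives $a^\top p^m+\varepsilon\ge a^\top q$.

For the lower bound, let agents $1,\dots,n-1$ draw one another. Let agent $n$ draw agent 1 and lose to the rest. The equilibria are all distributions on the first $n-1$ agents, and $p^m$ is proportional to $m$ on them. Row $n$ has spread 1 and largest equilibrium value 0, while $r^m_n\le-(n-2)/\sum_km_k$.

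(b) Every $p^m$ is an equilibrium, so $\rho_i=0$ fixes the rating. If $\rho_i>0$, apply (a) to row $i$ and to its negative with $\varepsilon s_i<\rho_i/2$. This gives two different ratings. For the order of two agents, necessity again holds because $p^m$ is an equilibrium. Sufficiency follows from (a) applied to the difference of their rows with small $\varepsilon$. □

### A.4 Upper bounds on the number of ignored copies

*Proof of Lemma 2.* We first show that the linear span $W$ of any face of $\mathcal P(A)$ is the kernel of a principal submatrix, padded with zeros.

Take $x$ in the relative interior of the face. Let $S$ be its support and $Z=\{i:(Ax)_i=0\}\supseteq S$. Then
$$W=\{v\in\mathbb R^S:A_{ZS}v=0\}.$$
Let $K=\ker A_{SS}$. Choose $J\subseteq Z\setminus S$ so that the rows of $A_{JS}$, viewed as functionals on $K$, form a basis for the span of the rows of $A_{ZS}$ on $K$. Then
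$$W=\{v\in K:A_{JS}v=0\},\qquad A_{JS}K=\mathbb R^J.$$

Let $A'$ be the principal submatrix on $S\cup J$, and suppose $A'(v,y)=0$. Multiply $A_{SS}v+A_{SJ}y=0$ on the left by $w^\top$ for $w\in K$. Antisymmetry gives $(A_{JS}w)^\top y=0$ for all such $w$, so $y=0$ and then $v\in W$. The reverse inclusion is immediate. Thus $\ker A'=W$.

Next let the columns of $X$ be a basis of the lattice of integer points of $\ker A'$. This lattice consists of all integer points of a subspace, so $X$ extends to a unimodular matrix $Q=(X\mid X')$. By antisymmetry,
$$Q^\top A'Q=\begin{pmatrix}0&0\\0&\Sigma\end{pmatrix}$$
with $\Sigma$ an invertible integer matrix. Hence $A'=Y^\top\Sigma Y$, where $Y$ is the corresponding lower block of rows of $Q^{-1}$.

Let $I$ be a set of $\dim W$ indices, $I^c$ its complement in $S\cup J$, and $X_I$ the rows of $X$ in $I$. Jacobi's identity for complementary minors gives $\det Y_{\cdot,I^c}=\pm\det X_I$. Therefore
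$$(\det X_I)^2\le|\det\Sigma|\,(\det X_I)^2=|\det A'_{I^cI^c}|\le n^{n/2}$$
by Hadamard's inequality, with empty determinants equal to 1. Every maximal minor of $X$ is thus at most $D$ in absolute value.

For a vertex, $X$ has one column, which is $\pm z$. For an edge, $X$ has two columns $y,y'$. Put $d=(\mathbf1^\top y')y-(\mathbf1^\top y)y'$. This integer vector lies in $W$ and sums to zero. It is nonzero because $W$ contains a distribution. It is therefore parallel to the edge, and
$$|d_i|=\Big|\sum_j(y_iy_j'-y_i'y_j)\Big|\le nD.\qquad\square$$

*Proof of Theorem 3(a).* **All agents may be copied.** Let $a^\top p$ be any linear function that is not constant on $\mathcal P(A)$. Choose at most $n$ vertices whose supports cover $\mathcal E$, and let $z^0$ be the sum of their integer vectors from Lemma 2. Choose a vertex, with integer vector $z$, at which the function differs from its value at $z^0/\|z^0\|_1$.

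The normalizations of $z^0$ and $z^0+z$ are equilibria, are positive on $\mathcal E$, and give the function different values. Let $m$ agree on $\mathcal E$ with either integer vector and equal 1 elsewhere. By (2), $p^m$ is the normalization of that vector. One of the two choices therefore has $a^\top p^m\ne a^\top p^\star$, and both have entries at most $(n+1)D$. This proves the bound on $\mu_{\rm all}$ and the claim about ratings.

**Transfer to a vertex.** By Carathéodory's theorem, $p^\star$ is a convex combination of at most $n$ vertices. One of them, $g$, has weight at least $1/n$. By Lemma 2,
$$p_i^\star\ge\frac{g_i}{n}\ge\frac1{n^2D}\qquad\text{whenever }g_i>0.$$

Suppose $m$ is ignored. By (2), $p^\star$ maximizes the linear function $q\mapsto\sum_iq_i\log(m_i/p_i^\star)$ over $\mathcal P(A)$. Since $g$ has positive weight in $p^\star$, it is a maximizer too. Hence
$$\sum_i(g_i-p_i^\star)\log\frac{m_i}{p_i^\star}=0. \tag{7}$$
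Let $d$ point from $g$ along an edge. It sums to zero, and its negative entries lie in the support of $g$. Maximality of $g$ gives
$$\sum_id_i\log m_i\le\sum_id_i\log p_i^\star\le\sum_{d_i<0}|d_i|\log\frac1{p_i^\star}\le\frac{\|d\|_1}2\log(n^2D). \tag{8}$$

**A freely chosen agent.** The polytope is not a point, so some edge leaves $g$. Its direction has a coordinate with $d_k\ge\|d\|_1/(2n)$. By (8), every ignored multiplicity on agent $k$ alone satisfies $\log m_k\le n\log(n^2D)$. This bounds $\mu_{\min}$.

**A prescribed agent.** Let $1<\mu_k<\infty$. Take $m_k=\mu_k$ and all other multiplicities equal to 1. This vector is ignored by Corollary 1, and so is $\mathbf1$. Subtracting the two instances of (7) gives $g_k=p_k^\star$.

Since $\mu_k$ is finite, $g$ does not maximize the $k$th coordinate over $\mathcal P(A)$. Some edge leaving $g$ therefore increases that coordinate. Its integer direction from Lemma 2 has $d_k\ge1$ and $\|d\|_1\le n^2D$. Now (8) gives $\log\mu_k\le n^2D\log(n^2D)$. □

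### A.5 A nearly uniform equilibrium with one tiny probability

We use the following theorem of Alon & Vũ (1997), also stated as Theorem 16 in the arXiv version of Hansen et al. (2013).

*For every $N$ there is an invertible $N\times N$ matrix with entries $\pm1$ whose inverse has an entry of absolute value at least $N^{N/2}2^{-(2+o(1))N}$.*

*Proof of Lemma 3.* Call a number, vector or matrix *ternary* if its entries lie in $\{-1,0,1\}$. Write $\ell=2L+1$ and put
$$N=L-\lceil6L^{2/3}\rceil,\qquad R=2\lceil N^{2/3}\rceil,\qquad K=L-N-2R-1.$$
Then $N=(\frac12-o(1))\ell$ and $K\to\infty$.

Take $B$ from the cited theorem, and choose $j$ so that $\xi=B^{-1}\mathbf e_j$ has $\|\xi\|_1\ge N^{(1/2-o(1))N}$. Let $\sigma$ be the sign vector of $\xi$, so that $\sigma^\top\xi=\|\xi\|_1$.

**Step 1: make the row and column sums small.** Consider a sum of $N$ independent uniform signs with coefficients in $[-1,1]$. By Hoeffding's inequality, it exceeds $R/2$ in absolute value with probability at most $2\exp(-N^{1/3}/2)$.

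Change the signs of the columns of $B$ at random. This changes the corresponding signs in $\xi$ and $\sigma$. By a union bound, some choice makes $\sigma^\top\mathbf1$ and every row sum at most $R/2$ in absolute value. Fix that choice.

Now give the rows random signs, and for $t=0,\dots,N$ let $B_t$ be the result with its first $t$ rows negated once more. Each $B_t$ has uniformly random row signs. By a union bound, some choice makes all column sums of all $B_t$ at most $R/2$ in absolute value.

The sum of all entries changes by at most $R$ from $B_t$ to $B_{t+1}$, and $B_N=-B_0$. Some $B_t$ therefore has total sum at most $R/2$ in absolute value. Rename it $B$, and redefine $\xi$ and $\sigma$ accordingly. Row changes alter these two vectors only by a common overall sign.

Let $V$ be $B$ with the row $\sigma^\top$ appended. Its row sums, column sums and total sum are all at most $R$ in absolute value.

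**Step 2: cancel the sums.** Suppose integers $a_i$ satisfy $|a_i|\le R$ and $|\sum_ia_i|\le R$. Then some ternary matrix with $R$ columns has row sums $a_i$ and ternary column sums.

To build it, visit the rows with $a_i>0$ and place $a_i$ ones in cyclically consecutive columns. Start at column 1, and continue each row where the previous one stopped. Do the same with entries $-1$ for the rows with $a_i<0$, again starting at column 1. In the column sums the two sequences cancel, except for $|\sum_ia_i|\le R$ entries in distinct columns.

Applying this to the negated row sums and the negated column sums of $V$ gives ternary matrices $C$ of size $(N+1)\times R$ and $F$ of size $R\times N$ with
$$C\mathbf1=-V\mathbf1,\qquad \mathbf1^\top F=-\mathbf1^\top V,$$
such that $\mathbf1^\top C$ and $F\mathbf1$ are ternary. Choose signs $\alpha_l,\theta_l\in\{\pm1\}$ so that $(\mathbf1^\top C)_l+\alpha_l$ and $(F\mathbf1)_l+\theta_l$ are ternary.

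**Step 3: a square system.** In the unknowns $\eta\in\mathbb R^K$, $y,\zeta\in\mathbb R^R$, $x\in\mathbb R^N$ and $\tau\in\mathbb R$, consider
$$
\begin{aligned}
&\eta_l-\eta_{l+1}=0\quad(l<K),\qquad \textstyle\sum_l\eta_l=1,\\
&\alpha_ly_l=\alpha_l\quad(l\le R),\\
&Vx+Cy-\tau\mathbf e_j-\eta_1\mathbf e_{N+1}=0,\\
&(Fx)_l+\theta_l\zeta_l=(F\mathbf1)_l+\theta_l\quad(l\le R).
\end{aligned}
$$
These are $L$ equations in $L$ unknowns. Write them as $G\chi=f$. Both $G$ and $f$ are ternary.

The vector $c=G^\top\mathbf1$ of column sums is ternary as well. Its entry is $1$ for $\eta_l$ with $l<K$, and $0$ for $\eta_K$ and for each $x_i$. It is $-1$ for $\tau$, $(\mathbf1^\top C)_l+\alpha_l$ for $y_l$, and $\theta_l$ for $\zeta_l$.

The first two lines force $\eta_l=1/K$ and $y=\mathbf1$. The third becomes
$$B(x-\mathbf1)=\tau\mathbf e_j,\qquad\sigma^\top(x-\mathbf1)=1/K.$$
The system therefore has exactly one solution, with
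$$\tau=\frac1{K\|\xi\|_1},\qquad x=\mathbf1+\tau\xi,\qquad \zeta_l=1-\theta_l\tau(F\xi)_l.$$
In particular, $G$ is invertible. Every $x_i$ and $\zeta_l$ is within $\tau\|\xi\|_1=1/K$ of 1. Thus all entries of $\chi$ lie in $(0,1+1/K]$.

**Step 4: the game.** Put
$$U=\begin{pmatrix}0&G&-f\\-G^\top&0&c\\f^\top&-c^\top&0\end{pmatrix}.$$
This matrix is antisymmetric and ternary, of order $2L+1=\ell$. It annihilates $(\mathbf1,\chi,1)$, because $G\chi=f$, $G^\top\mathbf1=c$ and $c^\top\chi=\mathbf1^\top f$. Its leading $2L\times2L$ block is invertible, so that vector spans the kernel.

The vector is positive, its entries are at most $1+1/K$, and their sum is at least $L+N(1-1/K)=(1-o(1))\ell$. Its normalization $u$ therefore has $\max_iu_i\le(1+o(1))/\ell$. Also
$$\min_iu_i\le\tau\le N^{-(1/2-o(1))N}=\ell^{-(1/4-o(1))\ell}.\qquad\square$$

### A.6 One game attains all three scales

*Proof of Theorem 3(b).* Let $\ell\in\{n-2,n-3\}$ be odd. Take $U$ and $u$ from Lemma 3, and let $k$ minimize $u_k$. Add the following agents.

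- Agent $\ell+1$ draws every agent of $U$.
- Agent $\ell+2$ beats agent $\ell+1$, loses to agent $k$, and draws the rest of $U$.
- If $\ell=n-3$, agent $n$ loses to everyone.

The distribution $u$, padded with zeros, is an equilibrium. Agents beyond $\ell+1$ lose strictly to it and are inessential. By (4), every equilibrium has the form $((1-t)u,t)$ on the first $\ell+1$ agents.

The only further constraint is that the rating $t-(1-t)u_k$ of agent $\ell+2$ be nonpositive. The equilibrium set is therefore the segment $0\le t\le t_0$, where $t_0/(1-t_0)=u_k$. That rating is strictly increasing in $t$, so it changes whenever the equilibrium moves.

Let $\bar p$ be the endpoint $t=t_0$. It is positive on all essential agents, and the segment leaves it in the direction $(u,-1)$. By (2), $p^m=\bar p$ if and only if
$$\sum_{i\le\ell}u_i\log\frac{m_i}{(1-t_0)u_i}-\log\frac{m_{\ell+1}}{t_0}\le0,$$
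that is,
$$\sum_{i\le\ell}u_i\log m_i-\log m_{\ell+1}\le\Gamma,\qquad \Gamma:=\log\frac1{u_k}-H(u). \tag{9}$$

Since $H(u)\le\log n$, Lemma 3 gives $\Gamma\ge(\frac14-o(1))n\log n>0$. Taking $m=\mathbf1$ shows that $p^\star=\bar p$, so (9) describes exactly the ignored multiplicities.

Condition (9) holds whenever all multiplicities lie in $[1,e^\Gamma]$. It also shows that $\mu_i=e^{\Gamma/u_i}$ for $i\le\ell$, and that the remaining thresholds are infinite. Hence
$$
\begin{aligned}
\mu_{\rm all}&\ge\lfloor e^\Gamma\rfloor\ge n^{(1/4-o(1))n},\\
\mu_{\min}&=e^{\Gamma/\max_iu_i}\ge n^{(1/4-o(1))n^2},\\
\mu_{\max}&=e^{\Gamma/u_k}\ge\exp\big(n^{(1/4-o(1))n}\big).
\end{aligned}
$$
Part (a) supplies the matching upper bounds. □
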